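\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}[1]{\mathcal{I}(#1)}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bX}{\overline{X}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tail Delay in Pull-based Load Balancing Systems:\\ Threshold-free Exponents and a Square-root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-Below-Threshold (JBT) routes a task to a queue shorter than a threshold $r$ whenever it can, and routes at random otherwise. A suitable threshold makes its mean delay optimal in heavy traffic. We ask what the threshold does to the tail of the delay. For Poisson arrivals and $N\ge2$ identical exponential FIFO servers, at every load $\rho\in(0,1)$ and every threshold, we prove that the stationary response time satisfies $\PP(T>t)\sim c\,t^{-3(N-1)/2}e^{-\eta t}$. The rate $\eta$ is explicit and does not depend on $r$, so both exponents are those of Join-Idle-Queue ($r=1$). For fixed $N$ and $r=O(1/(1-\rho))$, we also prove matching upper and lower bounds that are uniform in $t$ and as $\rho\uparrow1$. In this limit, $\eta$ is $(1+\sqrt N)/2$ times the rate of random routing, whereas full resource pooling gives a factor $N$. Thus thresholds that are optimal for the mean miss the extreme quantiles by a factor $2N/(1+\sqrt N)$. A square-root law also holds for the queue-length decay rate in slotted time, with identical servers, general bounded arrivals and service, and any sufficiently large threshold.
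\end{abstract}

\section{Introduction}

A dispatcher has to assign each arriving task to one of $N$ parallel queues. Under a pull-based policy it does not query the servers, and knows only which of them have reported a queue shorter than a threshold $r$. The Join-Below-Threshold (JBT) policy uses such a server if there is one, and a random server otherwise. The case $r=1$ is Join-Idle-Queue (JIQ)~\cite{lu,stolyar}.

Zhou, Tan and Shroff~\cite{zts} showed that the threshold is decisive for the mean delay when the load $1-\epsilon$ approaches one. A constant threshold is suboptimal. A threshold that is $o(1/\epsilon)$ and exceeds a suitable multiple of $\log(1/\epsilon)$ attains the mean delay of one pooled server, as Join-Shortest-Queue (JSQ) does. The latter result answers a conjecture of Kelly and Laws~\cite{kl}.

Delay targets, however, are often stated as high percentiles. For JSQ the distinction matters little in heavy traffic. Its queues are nearly equal, so the total backlog determines the delay of every task. The analysis in~\cite{zts} is unusual in that the state collapses to a region of \emph{full dimension}, in which the queues may be far apart. This leads to our question: \emph{how does the threshold affect the tail of the delay, and does a threshold that pools the servers in the mean also pool them in the tail?} Our contributions are as follows. The first two concern Poisson arrivals and identical exponential FIFO servers.
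\begin{itemize}
\item We find the exact tail asymptotics of the queue length and of the response time, for every $N\ge2$, every load and every threshold (Theorem~\ref{thm:exact}). The decay rate comes from a quadratic equation, and the polynomial correction has exponent $3(N-1)/2$. The threshold can affect only the leading constant.
\item For fixed $N$ and $r=O(1/\epsilon)$, we determine both tails up to constant factors, uniformly in heavy traffic (Theorem~\ref{thm:uniform}). The decay rate is asymptotic to $\epsilon(1+\sqrt N)/2$. It is $\epsilon$ under random routing and $\epsilon N$ for the pooled server. Hence JBT can be optimal in the mean while its extreme quantiles are too large by a factor $2N/(1+\sqrt N)$ (Corollary~\ref{cor}).
\item In the slotted model of~\cite{zts} with identical servers and bounded arrivals and service, we identify the queue-length decay rate for all sufficiently high loads and large thresholds (Theorem~\ref{thm:slot}). It is again independent of the threshold and obeys a square-root law.
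\end{itemize}

\subsection{Related Work}

The results of~\cite{zts} use the drift method of~\cite{es} and concern means. For JSQ much more is known. Exact tail asymptotics go back to Kingman~\cite{kingman} for two servers and are given in~\cite{ksm} for any number of servers. Heavy-traffic limit laws can be found in~\cite{hm,varma}, and tail bounds that remain accurate in heavy traffic in~\cite{jhm}. These works rely on the queues staying close to each other.

For pull-based policies, the closest results on the delay distribution are in the non-degenerate slowdown regime, where $N\to\infty$ and each queue stays of order one. Gupta and Walton~\cite{gw} pointed out that a policy can match the mean delay of JSQ there without matching higher moments. You~\cite{you} recently derived the limiting delay laws of policies that give shortest-queue priority below a threshold, and proved that every diverging threshold recovers the JSQ law. We work with fixed $N$, where no threshold of order $O(1/\epsilon)$ does so, even with shortest-queue priority (see Section~\ref{sec:general}).

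The closest work in method is that of Foley and McDonald~\cite{fm}. They introduced the term \emph{bridge} for an overflow path along which a second queue avoids its boundary. They obtained a correction $n^{-3/2}$ when the phase of the associated Markov additive process is a nearest-neighbor walk on a half-line. That is the situation here when $N=2$ and $r=1$. We take from them the bridge picture and the use of a twisted Markov additive process with killing. In our problem the phase has dimension $N-1$, and for $N\ge3$ the usual exponential twist creates mass on part of the boundary in heavy traffic (Remark~\ref{rem:twist}). The new steps are a twist that works on the whole boundary, a Green function analysis in all dimensions, and estimates that are uniform in the load. We know of no earlier determination of the decay rate of JIQ or JBT for general $N$.

\subsection{Notations}

For a vector $x$, the positive and negative parts $x^+$ and $x^-$, as well as inequalities, are understood coordinatewise. We write $|x|$ and $\|x\|$ for the $l_1$ and $l_2$ norms, $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector and $\ind{\cdot}$ for an indicator. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c$ and $C$.

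\section{System Model and Preliminaries}

\subsection{System model}

Our main model is the $N$-server version of the model of Kelly and Laws. The slotted model is treated in Section~\ref{sec:general}. There are $N\ge2$ FIFO servers with infinite buffers. Service times are independent exponentials of mean one. Tasks arrive as a Poisson process of rate $N\rho$, where $0<\rho<1$. We put $\epsilon=1-\rho$, which is the heavy-traffic parameter of~\cite{zts} divided by the total service rate.

\begin{definition}
Let $r\ge1$ be an integer. Under JBT, an arrival joins a uniformly chosen queue among those holding fewer than $r$ tasks. If there is no such queue, it joins a uniformly chosen queue among all $N$.
\end{definition}

Let $Q$ be the vector of queue lengths, including tasks in service. Let $X=Q-r\mathbf 1$, and let $\mathcal L$ be the generator of $X$. A bar denotes steady state, $\Pi$ is the law of $\bX$, and $T$ is the stationary response time of a task. The set $\cU=\{x\ge0\}$ corresponds to the upper region $\mathcal R_u^{(r)}$ of~\cite{zts}.

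There are two benchmarks. Under random routing the response time is exponential with rate $\epsilon$. In the \emph{resource-pooled system}, an M/M/1 queue with service rate $N$, it is exponential with rate $N\epsilon$.

\subsection{Preliminaries}

Throughout,
\[
d=N-1,\qquad p=\tfrac32(N-1),\qquad s=\sqrt\rho,\qquad v=1-s.
\]
Let $z$ be the larger root of
\begin{equation}\label{eq:z}
\rho(z-1)+z^{-1}-1=(N-1)(1-\sqrt\rho)^2,
\end{equation}
so that $z>1/\rho$, and put
\[
\eta=1-1/z,\qquad u=sz,\qquad \beta=\sqrt{N/z}.
\]
Eq.~\eqref{eq:z} is equivalent to $(u-1)^2/u=Nv^2/s$. Since $\eta=v+s(u-1)/u$ and also $\eta=1-\beta^2/N$, we obtain
\begin{equation}\label{eq:beta}
\eta=v(1+\beta),\qquad Ns=\beta^2+Nv\beta .
\end{equation}
In particular, for fixed $N$,
\begin{equation}\label{eq:sqrt}
\eta\sim\log z\sim\frac{1+\sqrt N}{2}\,\epsilon\qquad\text{as }\epsilon\downarrow0.
\end{equation}
We also define $\kappa$, $\delta$, $m$ and $\ell$ by
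\[
\kappa=\frac{v}{1+\beta},\qquad e^\delta=1+\frac{\kappa}{4N},\qquad m=s(u-u^{-1}),\qquad \ell=\lceil1/\epsilon\rceil .
\]
Note that $e^\delta\le1/s\le z$.

Let $K>1$ be any number such that
\begin{equation}\label{eq:range}
\rho\ge1/K\qquad\text{and}\qquad \epsilon r\le K .
\end{equation}
\emph{Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $N$ and $K$.} The formulas above show that each of $v$, $\eta$, $\kappa$, $\delta$, $m$, $u-1$ and $z-1$ is $\asymp\epsilon$. Hence $z^{r+\ell}\le C$ and $s^{r+\ell}\ge c$.

\begin{lemma}\label{lem:basic}
The chain $X$ is positive recurrent, and the following hold.
\begin{enumerate}[(a)]
\item The vector $\bX^+$ is stochastically dominated by a vector of independent geometric variables $G_j$ with $\PP(G_j\ge a)=\rho^a$.
\item For each $j$, we have $\E[\bX_j^+;\bX\notin\cU]\le1$ and $\E[\bX_j+1;\bX\in\cU]\ge c/\epsilon$.
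\item Let $b(n)=z^n\PP(\bQ_1>n)$, and let $n_t$ be Poisson with mean $t/z$. Then $\PP(T>t)=\rho^{-1}e^{-\eta t}\,\E[b(n_t)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Main Results}

\subsection{Exact tail asymptotics}

\begin{theorem}\label{thm:exact}
Fix $N\ge2$, $\rho\in(0,1)$ and $r\ge1$. There is a constant $c_*=c_*(N,\rho,r)\in(0,\infty)$ such that, as $n\to\infty$ and $t\to\infty$,
\[
\PP(\bQ_1=n)\sim c_*\,n^{-3(N-1)/2}z^{-n},\qquad
\PP(T>t)\sim\frac{c_*z^p}{\rho(z-1)}\,t^{-3(N-1)/2}e^{-\eta t}.
\]
Moreover, the conditional law of $(\bQ_2,\dots,\bQ_N)$ given $\bQ_1=n$ converges in total variation to a probability law.
\end{theorem}
\begin{proof}
See Section~\ref{sec:exact}.
\end{proof}

The threshold does not appear in Eq.~\eqref{eq:z}, so no threshold improves either exponent of JIQ. The last assertion says that when one queue is very long, the others are typically of bounded length.

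The intuition is as follows. A queue above the threshold receives tasks only while all the other queues are at or above the threshold. Keeping one of them there for time $t$ has probability of order $t^{-3/2}e^{-v^2t}$, wherever the threshold lies. The $N-1$ exponential factors give the right-hand side of Eq.~\eqref{eq:z}, and the $N-1$ polynomial factors give the exponent $p$.

The main difficulty is to rule out cheaper paths, on which the other queues spend time below the threshold or idle. Write a state as $x=(k,y)$, where $k=x_1$ and $y\in\mathcal Y=\{-r,-r+1,\dots\}^d$. For $k\ge0$ the transition rates do not depend on $k$. Extending them to all $k\in\mathbb Z$ defines an \emph{auxiliary chain} on $\mathbb Z\times\mathcal Y$, whose generator we call $\cA$. Let $\cD=\{y\in\mathcal Y:\min_jy_j<0\}$. In the auxiliary chain, $k$ always decreases at rate $1$. It increases at rate $\rho$ when $y\ge0$, and does not increase when $y\in\cD$.

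\begin{proposition}\label{prop}
Let $v_i=v\beta/(\beta+i-1)$ for $i\ge1$, and let
\[
H(k,y)=z^k\,s^{-|y^+|}\prod_{i=1}^{|y^-|}(1-v_i).
\]
For all $N\ge2$, $\rho\in(0,1)$ and $r\ge1$, we have $\cA H=0$ when $y\ge0$, and $\cA H\le-\kappa H$ when $y\in\cD$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:prop}.
\end{proof}

\begin{remark}\label{rem:twist}
The usual choice would be the pure exponential $z^ks^{-\sum_jy_j}$. At a state with $y\in\cD$ and $i$ idle servers, its drift divided by its value is $iv-s(u-1)$. In heavy traffic this equals $v(i-\sqrt N+o(1))$, which has the wrong sign once more than $\sqrt N$ servers are idle. The product in $H$ repairs this by reducing the weight of each further task missing below the threshold.
\end{remark}

\subsection{Uniform bounds in heavy traffic}

Theorem~\ref{thm:exact} keeps the load and the threshold fixed. The next result shows that the same behavior is already present on the heavy-traffic scale $1/\epsilon$, even if the threshold grows with the load.

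\begin{theorem}\label{thm:uniform}
Fix $N\ge2$ and $K>1$. Uniformly over all $\rho$ and $r$ satisfying Eq.~\eqref{eq:range}, all integers $n\ge0$ and all $t\ge0$,
\[
\PP(\bQ_1>n)\asymp\frac{z^{-n}}{(1+\epsilon n)^{3(N-1)/2}},\qquad
\PP(T>t)\asymp\frac{e^{-\eta t}}{(1+\epsilon t)^{3(N-1)/2}} .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:uniform}.
\end{proof}

Define $t_\alpha$ by $\PP(T>t_\alpha)=\alpha$. The corresponding quantile of the resource-pooled system is $t_\alpha^{\rm pool}=\log(1/\alpha)/(N\epsilon)$.

\begin{corollary}\label{cor}
Fix $N\ge2$, and let the threshold $r^{(\epsilon)}$ satisfy $\limsup_{\epsilon\downarrow0}\epsilon r^{(\epsilon)}<\infty$. As $\epsilon$ and $\alpha$ tend to zero, at any relative speed,
\[
\frac{t_\alpha}{t_\alpha^{\rm pool}}\longrightarrow\frac{2N}{1+\sqrt N}.
\]
This holds in particular when $\log(1/\epsilon)\le r^{(\epsilon)}=o(1/\epsilon)$, although in that case $\E[T]$ is asymptotic to the pooled mean $1/(N\epsilon)$.
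\end{corollary}
\begin{proof}
By Theorem~\ref{thm:uniform}, $\eta t_\alpha+p\log(1+\epsilon t_\alpha)=\log(1/\alpha)+O(1)$. Since $\eta\asymp\epsilon$, the ratio $\eta t_\alpha/\log(1/\alpha)$ tends to one as $\alpha\downarrow0$, uniformly in small $\epsilon$. Now apply Eq.~\eqref{eq:sqrt}. The statement about the mean is the continuous-time counterpart of~\cite[Theorem 2]{zts}, and we verify it in Appendix~\ref{app:mean}.
\end{proof}

The factor is about $1.66$ for two servers and $18.2$ for a hundred. The loss is not forced by immediate dispatching. Under JSQ, $\epsilon\bQ_1$ converges to an exponential law of rate $N$~\cite{varma}, and hence so does $\epsilon T$.

A short heuristic explains the square root. In heavy traffic, making one queue grow at speed $a\epsilon$ has exponential cost $\epsilon^2(a+1)^2/4$ per unit time. Keeping the other queues above the threshold adds $\epsilon^2(N-1)/4$. The cost per task gained is $\epsilon(a^2+2a+N)/(4a)$, which is smallest at $a=\sqrt N$.

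\section{Generalizations}\label{sec:general}

(i) \emph{Other choices below the threshold.} The proofs of Theorems~\ref{thm:exact} and~\ref{thm:uniform} and Corollary~\ref{cor} do not use that the choice among the queues below the threshold is uniform. They apply verbatim to any rule for this choice that is symmetric in the servers and depends only on $X^-$. One example is choosing a shortest such queue, which includes the Idle-One-First policy of~\cite{gw}. Thus even exact knowledge of all queue lengths below $r$ leaves both exponents unchanged.

(ii) \emph{General distributions in slotted time.} Consider the model of~\cite{zts} with identical servers. In each slot, a batch of $A$ tasks is sent to one queue, chosen from the current state as in Definition~1. Server $j$ then removes up to $S_j$ tasks. These variables are nonnegative integers, independent of each other and i.i.d.\ over slots, with bounds $A_{\max}$ and $S_{\max}$ that do not depend on $\epsilon$. The $S_j$ have a fixed common law with mean $\mu>0$ and variance $\nu^2$. We assume that $\E A=(1-\epsilon)N\mu$, that $\PP(A=0)>0$, that ${\rm Var}(A)\to\sigma^2$ as $\epsilon\downarrow0$, and that $\zeta=\sigma^2+N\nu^2>0$. With $J$ independent and uniform on $\{1,\dots,N\}$, define
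\[
\Lambda(\theta)=\log\E\, e^{\langle\theta,\,Ae_J-S\rangle},\qquad
\theta^*=\max\{\theta_1:\theta\in\mathbb R^N,\ \Lambda(\theta)\le0\}.
\]

\begin{theorem}\label{thm:slot}
In this slotted model there are constants $\epsilon_0>0$ and $r_0$ such that, for all $\epsilon<\epsilon_0$ and all $r\ge r_0$,
\[
\lim_{n\to\infty}-\frac1n\log\PP(\bQ_1\ge n)=\theta^* .
\]
The rate $\theta^*$ does not depend on $r$, and with $\vartheta=\zeta/(\zeta+N^2\mu^2)$,
\[
\lim_{\epsilon\downarrow0}\frac{\theta^*}{\epsilon}=\frac{N\mu}{\zeta}\Big(1+\sqrt{1+(N-1)\vartheta}\Big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:slot}.
\end{proof}

For identical servers and small $\epsilon$, this covers all the thresholds of~\cite[Theorem 2]{zts}. Under JSQ, $\epsilon\bQ_1$ converges to an exponential law of rate $2N^2\mu/\zeta$~\cite{hm}. Since $\vartheta<1$, that rate exceeds the limit above by a factor larger than $2N/(1+\sqrt N)$.

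\section{Proofs}

We use two standard drift facts for chains with bounded rates, in which all functions are nonnegative. First, if the drift of $V$ is at most $-\varphi$, then the expected integral of $\varphi$ along the chain started at $x$ is at most $V(x)$. Second, if the chain is positive recurrent and the drift of $V$ is at most $-\varphi_1+\varphi_2$, then the stationary mean of $\varphi_1$ is at most that of $\varphi_2$. Both follow from~\cite[Chapter 14]{mt}, applied to the uniformized chain.

We need three nearest-neighbor walks on $\mathbb Z$. Let $q_t$, $w_t$ and $\widehat w_t$ be the transition functions of the walks with (up, down) rates $(s,s)$, $(\rho,1)$ and $(su,s/u)$ respectively, each killed on hitting $-1$. Comparing path densities and using Eq.~\eqref{eq:z} gives
\begin{equation}\label{eq:tilt}
w_t(a,b)=e^{-v^2t}s^{b-a}q_t(a,b),\qquad
\widehat w_t(a,b)=e^{-dv^2t}z^{b-a}w_t(a,b).
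\end{equation}
Put $w_t(a)=\sum_bw_t(a,b)$ and $\gamma(a,b)=\int_0^\infty\widehat w_t(a,b)\,dt$. Let $Z_t$ be the third walk, started at $0$ and not killed. Its drift is $m$.

\begin{lemma}\label{lem:walk}
The following hold for integers $a,b\ge0$.
\begin{enumerate}[(a)]
\item We have $q_t(a,b)=q_t(b,a)\le C(a+1)(b+1)(1+t)^{-3/2}$ and $\sum_b(b+1)q_t(a,b)=a+1$. The limit of $t^{3/2}q_t(a,b)$ as $t\to\infty$ exists.
\item We have $\sum_b(b+1)w_t(a,b)\le a+1$, $\;w_t(a)\le(a+1)/(\epsilon t)$ and $w_t(a)\le C(a+1)/\sqrt t$. If $a<\ell$, then
\[
w_t(a)\ge c\,\epsilon(a+1)\,e^{-v^2t}(1+\epsilon^2t)^{-3/2}.
\]
\item For $l\in\mathbb Z$, $\int_0^\infty\PP(Z_t=l)\,dt=\min(1,u^{2l})/m$. For fixed $\rho$ and $\xi>0$, the part of this integral with $|t-l/m|>\xi l$ decays exponentially as $l\to\infty$.
\item We have $\gamma(a,b)\le(1-u^{-2(a+1)})/m$, with equality if $b\ge a$. Also $\sum_a\gamma(a,b)\le C\epsilon^{-2}(1+\epsilon b)$.
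\end{enumerate}
\end{lemma}

These elementary estimates are proved in Appendix~\ref{app:walk}.

Next, define the \emph{twisted chain} by its generator $\tA\varphi=\cA(H\varphi)/H$. It jumps from $x$ to $x'$ at rate $\cA(x,x')H(x')/H(x)$, and it is killed at rate $-\cA H(x)/H(x)$. Its rates do not depend on $k$. Its total rate of jumping or being killed equals the total jump rate of $\cA$, which is at most $2N$. By Proposition~\ref{prop}, it behaves as follows.
\begin{itemize}
\item When $y\ge0$, there is no killing and the coordinates move independently. The coordinate $k$ moves as $Z$, and each $y_j$ moves at rate $s$ in each direction.
\item When $y\in\cD$, the killing rate is at least $\kappa$.
\end{itemize}
Call a positive function \emph{flat} if its values at lattice neighbors differ by a factor of at most $e^\delta$. Since $2N(e^\delta-1)=\kappa/2$,
\begin{equation}\label{eq:flat}
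\tA\varphi\le-\tfrac\kappa2\varphi\quad\text{when }y\in\cD,\quad\text{for every flat }\varphi .
\end{equation}
So a flat function needs no further checking on any part of the boundary. The next lemma uses this to bound the Green function of the twisted chain.

\begin{lemma}\label{lem:F}
Let $\Psi_0(k,y)=e^{-\delta(|k|+|y|)}$ and $h(y)=\prod_j(1+y_j^+)$. There is a flat function $F$ on $\mathbb Z\times\mathcal Y$ such that
\begin{enumerate}[(a)]
\item $\tA F\le-\Psi_0$ everywhere;
\item $F(-n,y)\le C\epsilon^{-2}(1+\epsilon n)^{-p}\prod_j(1+\epsilon y_j^+)$ for all $n\ge0$;
\item $\sum_{k\in\mathbb Z}\sum_{y\ge0:\,y_j=0}h(y)F(k,y)<\infty$ for each $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $q_t(a,b)=0$ for $a<0$. For $a,k\in\mathbb Z$, define
\[
f(t,a)=(1-e^{-2\delta})\sum_{i,b\ge0}e^{-\delta(i+b)}q_t(a+i,b),\qquad g(t,k)=\E\, e^{-\delta|k+Z_t|}.
\]
Then $f(0,a)=e^{-\delta|a|}$ and $f\le2$. For $a\ge0$, $f$ solves the heat equation $\partial_tf(t,a)=s[f(t,a+1)+f(t,a-1)-2f(t,a)]$. Lemma~\ref{lem:walk}(a) and the bound $f\le2$ give
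\begin{equation}\label{eq:fbound}
f(t,a)\le C(1+\epsilon a^+)(1+\epsilon^2t)^{-3/2}.
\end{equation}

The function $g(t,\cdot)$ is an average of flat functions, so it is flat. By definition, $f(t,a)\ge e^{-\delta}f(t,a+1)$, with equality for $a<0$. The difference $e^\delta f(t,a+1)-f(t,a)$ is a bounded solution of the heat equation on $a\ge0$. It vanishes there at $t=0$ and is nonnegative at $a=-1$. By the maximum principle it is nonnegative, so $f(t,\cdot)$ is flat as well. Put
\[
\Psi_t(k,y)=g(t,k)\prod_jf(t,y_j),\qquad F=\int_0^\infty\Psi_t\,dt .
\]
By Lemma~\ref{lem:walk}(c), $\int_0^\infty g(t,k)\,dt\le C\epsilon^{-2}$. Hence $F$ is finite and flat.

(a) When $y\ge0$, we have $\tA\Psi_t=\partial_t\Psi_t$ and $\Psi_t\to0$, so $\tA F=-\Psi_0$. For arbitrary $y$, flatness gives
\[
\partial_t\log\Psi_t\ge-(su+s/u+2sd)(e^\delta-1)=-N(1+\rho)(e^\delta-1)\ge-\kappa/2 .
\]
Here we used that $f(t,a)=e^{\delta a}f(t,0)$ for $a<0$. Thus $F\ge2\Psi_0/\kappa$, and Eq.~\eqref{eq:flat} gives (a) for $y\in\cD$.

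(b) We have $g(t,-n)\le e^{-\delta n}\E e^{\delta Z_t}\le e^{-\delta n+C\epsilon^2t}$. For a small constant $c_1$, this is at most $e^{-\delta n/2}$ when $t\le c_1n/\epsilon$. Splitting the integral at that time yields
\[
\int_0^\infty\frac{g(t,-n)}{(1+\epsilon^2t)^{p}}\,dt\le\frac{c_1n}{\epsilon}e^{-\delta n/2}+\frac{C\epsilon^{-2}}{(1+c_1\epsilon n)^{p}}\le\frac{C\epsilon^{-2}}{(1+\epsilon n)^p}.
\]
Together with Eq.~\eqref{eq:fbound}, this proves (b).

(c) The sum $\sum_kg(t,k)$ is finite and does not depend on $t$. By Lemma~\ref{lem:walk}(a), $\sum_{a\ge0}(a+1)f(t,a)\le\sum_{i,b\ge0}e^{-\delta(i+b)}(b+1)$ for all $t$. So the sum in (c) is at most a finite multiple of $\int_0^\infty f(t,0)\,dt$, which is finite by Eq.~\eqref{eq:fbound}.
\end{proof}

Finally, since $e^\delta\le1/s\le z$, $1-v_i\ge s$ and $|y^-|\le dr$, we have
\begin{equation}\label{eq:source}
H(k,y)\Psi_0(k,y)\ge s^{2dr}\ge c\qquad\text{for all }k\ge0,\ y\in\mathcal Y .
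\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

In this subsection, constants may depend on $N$, $\rho$ and $r$. We use Theorem~\ref{thm:uniform} only to show that $c_*>0$, and its proof does not rely on this subsection.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a function $\psi:\mathcal Y\to[0,1]$. Let $G(x)$ be the expected integral of $\ind{k=0}\psi(y)$ along the auxiliary chain started at $x$. The function $\min(1,\rho^{-k})/\epsilon$ has $\cA$-drift at most $-\ind{k=0}$. Hence $G\le1/\epsilon$, and $\cA G=-\ind{k=0}\psi(y)$.

The ratio $R=G/H$ is the expected integral of $\widetilde\psi=\ind{k=0}\psi/H$ along the twisted chain. By Eq.~\eqref{eq:source}, $\widetilde\psi\le C\Psi_0$. Lemma~\ref{lem:F} therefore gives $R\le CF$, and
\begin{equation}\label{eq:an}
a_n(y):=n^pR(-n,y)\le Ch(y)\qquad(n\ge1).
\end{equation}
We first show that $\omega(y):=\limsup_na_n(y)-\liminf_na_n(y)$ is zero for all $y$.

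Let $\widehat h(y)=\prod_j(y_j+r+1/\delta)$. This function is flat and comparable to $h$, and $\tA\widehat h=0$ when $y\ge0$. By Eq.~\eqref{eq:an}, $M:=\sup_y\omega(y)/\widehat h(y)$ is finite.

\emph{Step 1: states with $y\in\cD$.} Let $\lambda(y)\le2N$ be the total event rate of the twisted chain at $x=(-n,y)$. Conditioning on the first event gives $R(x)=\lambda(y)^{-1}\sum_{x'\ne x}\tA(x,x')R(x')$. This is a finite sum whose coefficients do not depend on $n$. By Eq.~\eqref{eq:flat},
\begin{equation}\label{eq:contract}
\omega(y)\le M\Big(\widehat h(y)+\frac{\tA\widehat h(y)}{\lambda(y)}\Big)\le\Big(1-\frac{\kappa}{4N}\Big)M\,\widehat h(y).
\end{equation}

\emph{Step 2: states with $y\ge0$.} Let $\sigma$ be the first time at which the twisted chain $(k_t,y_t)$ has $y_t\in\cD$. It is finite almost surely. The strong Markov property at $\sigma$ gives
\begin{equation}\label{eq:decomp}
R(-n,y)=\sum_{k\in\mathbb Z}\sum_{y'\ge0}\Gamma(n+k;y,y')\,B(k,y'),
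\end{equation}
where
\begin{align*}
\Gamma(l;y,y')&=\int_0^\infty\PP(Z_t=l)\prod_jq_t(y_j,y_j')\,dt,\\
B(k,y')&=\widetilde\psi(k,y')+s\sum_{j:\,y_j'=0}R(k,y'-e_j).
\end{align*}
By Lemma~\ref{lem:walk}(a) and (c), $l^p\Gamma(l;y,y')\le Ch(y)h(y')$ for $l\ge1$, and $l^p\Gamma(l;y,y')$ converges as $l\to\infty$. Since $\widetilde\psi\le C\Psi_0$, $R\le CF$ and $F$ is flat, Lemma~\ref{lem:F}(c) gives $\sum_{k,y'}h(y')B(k,y')<\infty$.

Multiply Eq.~\eqref{eq:decomp} by $n^p$. By dominated convergence, the sum of the terms with $k\ge-n/2$ converges as $n\to\infty$. In the remaining terms $\widetilde\psi=0$, and their sum equals
\[
\widetilde\E_{(0,y)}\Big[\Big(\frac{n}{n-k_\sigma}\Big)^pa_{n-k_\sigma}(y_\sigma);\ k_\sigma<n/2\Big].
\]
The integrand is at most $C\widehat h(y_\sigma)$. Moreover, $\widetilde\E\,\widehat h(y_\sigma)\le\widehat h(y)$, because $\widehat h(y_{t\wedge\sigma})$ is a positive martingale. Applying Fatou's lemma to both the upper and the lower limit, we get $\omega(y)\le\widetilde\E\,\omega(y_\sigma)$. Since $y_\sigma\in\cD$, the final bound in Eq.~\eqref{eq:contract} extends to $y\ge0$. Thus $M\le(1-\kappa/(4N))M$, and so $M=0$.

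\emph{Step 3: return to steady state.} For $n\ge1$, the bounded function $\ind{k\ge1}G(k-n,y)$ has zero mean $\mathcal L$-drift under $\Pi$. This identity reads
\[
\sum_y\Pi(n,y)\psi(y)=\rho\sum_{y\ge0}\Pi(0,y)G(1-n,y)-\sum_y\Pi(1,y)G(-n,y).
\]
Now $n^pz^nG(-n,y)=H(0,y)a_n(y)$ converges for every $y$. It is bounded by $Cs^{-|y^+|}h(y)$, which is $\Pi$-integrable by Lemma~\ref{lem:basic}(a). Therefore $n^pz^n\sum_y\Pi(n,y)\psi(y)$ has a finite limit.

For $\psi=1$ the limit is positive. Otherwise we would have $\PP(\bQ_1>n)=o(n^{-p}z^{-n})$, contrary to Theorem~\ref{thm:uniform}. Shifting the index by $r$ gives the first assertion.

Taking $\psi$ to be an indicator shows that the conditional probability of every subset of $\mathcal Y$ converges. By Schur's theorem that weakly Cauchy sequences in $l_1$ converge in norm, the conditional laws converge in total variation.

Finally, the bounded sequence $b(n)$ of Lemma~\ref{lem:basic}(c) satisfies $b(n)\sim c_*n^{-p}/(z-1)$. For each $\xi>0$, the probability that $|n_t-t/z|>\xi t$ is exponentially small in $t$. Hence $\E[b(n_t)]\sim c_*(t/z)^{-p}/(z-1)$, which gives the assertion about $T$.
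\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
It suffices to prove
\begin{equation}\label{eq:goal}
\PP(\bX_1\ge n)\asymp(1+\epsilon n)^{-p}z^{-n}\qquad\text{for }n\ge2\ell .
\end{equation}
Indeed, the right-hand side changes by a bounded factor when $n$ is shifted by at most $r+2\ell$. With monotonicity, this gives the estimate for $\bQ_1$ at every $n\ge0$. The estimate for $T$ then follows from Lemma~\ref{lem:basic}(c), because $\E(1+\epsilon n_t)^{-p}\asymp(1+\epsilon t)^{-p}$. In the last relation, the lower bound is Jensen's inequality, and the upper bound follows from $\PP(n_t\le t/(2z))\le e^{-t/(8z)}$.

\emph{Upper bound.} Let $W(k,y)=H(k,y)F(k-n,y)$. By Lemma~\ref{lem:F}(a) and Eq.~\eqref{eq:source}, $\cA W\le-cz^n\ind{k\ge n}$. Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(k)=\chi_0(k/\ell)$ and $V=\chi W$. For $k<0$ we have $\mathcal LV=0$. For $k\ge0$,
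\begin{align*}
\mathcal LV=\chi\,\cA W&+\rho\,\ind{y\ge0}\,[\chi(k+1)-\chi(k)]\,W(k+1,y)\\
&-[\chi(k)-\chi(k-1)]\,W(k-1,y).
\end{align*}
The sum of the last two terms vanishes if $k>\ell$, and it is nonpositive if $y\in\cD$. In the remaining case it is at most $C\epsilon^2W(k,y)$. This is because the first and second differences of $\chi$ are $O(\epsilon)$ and $O(\epsilon^2)$, while $W(k\pm1,y)/W(k,y)=1+O(\epsilon)$. Since $n-k\ge n/2$ in that case, Lemma~\ref{lem:F}(b) gives, at every state,
\[
\mathcal LV\le-cz^n\ind{k\ge n}+C(1+\epsilon n)^{-p}\prod_js^{-y_j^+}(1+\epsilon y_j^+).
\]
By Lemma~\ref{lem:basic}(a), the stationary mean of the product is at most $\big(\epsilon\sum_{a\ge0}s^a(1+\epsilon a)\big)^d\le C$. This proves the upper bound in Eq.~\eqref{eq:goal}.

\emph{Lower bound.} For $x\in\cU$, let $\Phi(x)=\sum_{x'\notin\cU}\Pi(x')\mathcal L(x',x)$ be the stationary rate of entering $\cU$ at $x$. On the event $\bX\in\cU$, let $\tau$ be the time since the stationary process last entered $\cU$. Inside $\cU$, the coordinates are independent walks with rates $(\rho,1)$. Decomposing at the last entrance gives
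\begin{equation}\label{eq:last}
\PP(\bX=x',\ \tau\in dt)=\sum_x\Phi(x)\prod_{j=1}^Nw_t(x_j,x_j')\,dt\qquad(x'\in\cU).
\end{equation}
We first show that
\begin{equation}\label{eq:flux}
\Theta:=\sum_x\Phi(x)\prod_{j=1}^N\min\{1,\epsilon(x_j+1)\}\ge c\epsilon^2 .
\end{equation}

An entrance at $x$ comes from a state $x-e_j$ with $x_j=0$, and the positive part of that state is $x$. By Lemma~\ref{lem:basic}(b),
\[
\sum_x\Phi(x)(1+|x|)\le N\,\E[1+|\bX^+|;\bX\notin\cU]\le N(N+1).
\]
Since some coordinate of such an $x$ is zero, $(x_1+1)\min_{j\ge2}(x_j+1)\le1+|x|$. Eq.~\eqref{eq:last} and Lemma~\ref{lem:walk}(b) now give, for every $t_0>0$,
\[
\E[\bX_1+1;\ \bX\in\cU,\ \tau\le t_0]\le C\sum_x\Phi(x)(1+|x|)\int_0^{t_0}\frac{dt}{\sqrt t}\le C\sqrt{t_0}.
\]
Take $t_0=c_1\epsilon^{-2}$ with $c_1$ small. By Lemma~\ref{lem:basic}(b), $\E[\bX_1+1;\bX\in\cU,\tau>t_0]\ge c/\epsilon$. Since $\E(\bX_1^++1)^2\le C\epsilon^{-2}$, the Cauchy--Schwarz inequality gives $\PP(\bX\in\cU,\tau>t_0)\ge c_2$ for a constant $c_2>0$. On the other hand, by stationarity and Lemma~\ref{lem:walk}(b),
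\[
\PP(\bX\in\cU,\ \tau>t_1)\le\E[w_{t_1}(\bX_1);\bX\in\cU]\le\frac{C}{\epsilon^2t_1}.
\]
This is at most $c_2/2$ for $t_1=C_1\epsilon^{-2}$ with $C_1$ large. For $t\ge t_0$, the density of $\tau$ is $\sum_x\Phi(x)\prod_jw_t(x_j)\le C\Theta$. Hence $c_2/2\le C\Theta t_1$, which is Eq.~\eqref{eq:flux}.

Next, Eq.~\eqref{eq:last} gives $\PP(\bX_1\ge n)\ge\sum_x\Phi(x)I(x)$, where
\[
I(x)=\int_0^\infty\sum_{b\ge n}w_t(x_1,b)\prod_{j\ge2}w_t(x_j)\,dt .
\]
Translating the walks shows that $I$ is nondecreasing in $x$. Put $a_j=\min(x_j,\ell-1)$. By Lemma~\ref{lem:walk}(b) and Eq.~\eqref{eq:tilt},
\[
I(x)\ge I(a)\ge c\,z^{-n}\prod_{j\ge2}\big(\epsilon(a_j+1)\big)\sum_{b=n}^{n+\ell-1}\int_0^\infty\frac{\widehat w_t(a_1,b)}{(1+\epsilon^2t)^p}\,dt .
\]
For each $b$ in this sum, Lemma~\ref{lem:walk}(d) shows that the measure $\widehat w_t(a_1,b)\,dt$ has mass $\gamma(a_1,b)\ge c(a_1+1)$. By the same lemma, its first moment satisfies
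\[
\int_0^\infty t\,\widehat w_t(a_1,b)\,dt=\sum_{b'}\gamma(a_1,b')\gamma(b',b)\le C\gamma(a_1,b)\,\epsilon^{-2}(1+\epsilon n).
\]
By Jensen's inequality, each of the $\ell$ integrals is therefore at least $c(a_1+1)(1+\epsilon n)^{-p}$. Since $\epsilon(a_j+1)\ge\min\{1,\epsilon(x_j+1)\}$, we conclude that
\[
\PP(\bX_1\ge n)\ge c\,\epsilon^{-2}\,\Theta\,(1+\epsilon n)^{-p}z^{-n}.
\]
Eq.~\eqref{eq:flux} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

\begin{proof}[Proof of Proposition~\ref{prop}]
Suppose that $y\ge0$. All servers are busy. A departure that lowers $y_j$ multiplies $H$ by $s$, also when $y_j=0$, because $1-v_1=s$. Hence, by Eq.~\eqref{eq:z},
\[
\frac{\cA H}{H}=\rho(z-1)+z^{-1}-1+d\,[\rho(s^{-1}-1)+s-1]=dv^2-dv^2=0 .
\]

Now suppose that $D=|y^-|\ge1$. There are three kinds of transitions.
\begin{itemize}
\item A departure from queue $1$ contributes $-\eta$ to $\cA H/H$.
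\item Every arrival lowers $D$ by one and leaves $k$ and $y^+$ unchanged. Arrivals therefore contribute $N\rho\,v_D/(1-v_D)\le Ns\,v_D$.
\item A departure from another busy queue multiplies $H$ by $1-v$ or by $1-v_{D+1}$, so it contributes at most $-v_{D+1}$. Each idle server adds $r\ge1$ to $D$, so there are at least $N-1-D$ such queues.
\end{itemize}
Using $v_D=v_{D+1}\big(1+\frac1{\beta+D-1}\big)$, we obtain
\begin{align*}
\frac{\cA H}{H}+\eta&\le Ns\,v_D-(N-1-D)v_{D+1}\\
&=v_{D+1}\Big[\frac{Ns}{\beta+D-1}-Nv+D+1\Big]\\
&\overset{(a)}{\le}v_{D+1}(\beta+D+1)=v\beta\Big(1+\frac1{\beta+D}\Big)\\
&\overset{(b)}{\le}\eta-\frac{v}{1+\beta}.
\end{align*}
Here (a) uses $D\ge1$ and $Ns/\beta=\beta+Nv$, and (b) uses $D\ge1$ and $\eta=v(1+\beta)$. Both identities come from Eq.~\eqref{eq:beta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slot}}\label{sec:slot}

In this subsection, constants may depend on the data of the slotted model. They do not depend on $\epsilon$ or $r$ unless we say so.

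\begin{proof}[Proof of Theorem~\ref{thm:slot}]
\emph{Step 1: the maximizer.} The vector $Ae_J-S$ is bounded and has mean $-\epsilon\mu\mathbf 1$. Its covariance converges to the matrix $\Sigma$ with eigenvalue $\zeta/N$ along $\mathbf 1$ and eigenvalue $(\zeta+N^2\mu^2)/N$ on $\mathbf 1^\perp$. Therefore the convex functions $\Lambda(\epsilon\theta)/\epsilon^2$ converge locally uniformly to $\frac12\langle\theta,\Sigma\theta\rangle-\mu\langle\mathbf 1,\theta\rangle$. Their zero sublevel sets converge to the corresponding ellipsoid.

For small $\epsilon$, $\Lambda$ is strictly convex. So $\theta^*$ is attained at a unique point $\widehat\theta$, whose last $N-1$ coordinates are equal by symmetry. At this point, $\Lambda(\widehat\theta)=0$ and $\nabla\Lambda(\widehat\theta)=m'e_1$ for some $m'>0$. Moreover, $\widehat\theta/\epsilon$ converges to the maximizer over the ellipsoid, which is
\[
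\frac{N\mu}{\zeta}\mathbf 1+\frac{N\mu}{\sqrt\zeta}\,\frac{\Sigma^{-1}e_1}{\sqrt{(\Sigma^{-1})_{11}}}.
\]
Here $(\Sigma^{-1})_{11}=(1+(N-1)\vartheta)/\zeta$ and $(\Sigma^{-1})_{21}=(1-\vartheta)/\zeta$. This proves the formula for $\lim\theta^*/\epsilon$.

Let $\theta=\xi\widehat\theta$ with $\frac12\le\xi<1$. For small $\epsilon$, the above shows that
\[
\Lambda(\theta)<0,\qquad0<\theta_2<\theta_1\le C_1\epsilon,\qquad\theta_1-\theta_2\ge c_1\epsilon,
\]
with constants that do not depend on $\xi$.

\emph{Step 2: upper bound on the tail.} We correct the exponential function by the distance $\|x^-\|$ to the upper region, which is one of the Lyapunov functions of~\cite{zts}. Call a state $x$ \emph{mixed} if $\min_jx_j<0\le\max_jx_j$. Write the next state as $x+\Delta+U$, where $\Delta$ is arrivals minus offered service and $U\ge0$ is the unused service.

The quantity $\|x^-\|$ changes by at most $B_0=A_{\max}+NS_{\max}$ in a slot, and its next value is at most $\|x^--\Delta\|$. In a mixed state at most $N-1$ queues are below the threshold. So for small $\epsilon$,
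\[
\E\langle x^-,\Delta\rangle\ge\Big(\frac{\E A}{N-1}-\mu\Big)|x^-|\ge\frac{\mu}{2N}\|x^-\| .
\]
Also, $\|x^--\Delta\|\le\|x^-\|+(\|\Delta\|^2-2\langle x^-,\Delta\rangle)/(2\|x^-\|)$. Hence there are constants $c_2>0$ and $B_1\ge B_0$ such that $\|x^-\|$ has drift at most $-c_2$ in mixed states with $\|x^-\|\ge B_1$.

Choose a convex $C^2$ function $\phi$ that vanishes on $[0,B_1]$, satisfies $\phi''\le\mu c_1/B_0^2$, and has constant slope $C_1NS_{\max}/c_2$ on some half-line $[B_2,\infty)$. Put $r_0=B_2+S_{\max}$ and
\[
H_i(x)=\exp\Big(\theta_1x_i+\theta_2\sum_{j\ne i}x_j+\epsilon\,\phi(\|x^-\|)\Big),\qquad V=\sum_{i=1}^NH_i .
\]
If $x\ge0$, there is no unused service and $\phi$ vanishes before and after the slot. The expected next value of $V$ is then $e^{\Lambda(\theta)}V$.

If $x$ is mixed and $x_i\ge0$, the batch does not join queue $i$. By Taylor's formula, the drift of $\log H_i$ is at most
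\[
-\mu(\theta_1-\theta_2)+\theta_1\E|U|-\epsilon c_2\phi'(\|x^-\|)+\tfrac12\epsilon\mu c_1\le-\tfrac12\epsilon\mu c_1 .
\]
The inequality holds because unused service is possible only if $\|x^-\|\ge r-S_{\max}\ge B_2$, and then the third term offsets the second. The increments of $\log H_i$ are $O(\epsilon)$. So for $\epsilon$ below some $\epsilon_0$, the expected next value of $H_i$ is at most $(1-c\epsilon)H_i$.

If $x_i<0$, then $H_i\le e^{-(\theta_1-\theta_2)\max_jx_j}V$, and $H_i$ grows by at most a bounded factor in a slot. These terms are negligible when $\max_jx_j$ is large.

Thus, for fixed $\epsilon<\epsilon_0$, $r\ge r_0$ and $\xi$, the drift of $V$ is at most a negative multiple of $V$ outside a finite set. It follows that $\E V(\bX)<\infty$, and hence $\E e^{\xi\theta^*\bQ_1}<\infty$. Letting $\xi\uparrow1$ gives the upper bound.

\emph{Step 3: lower bound on the tail.} Fix $\epsilon$ and $r$, on which constants may now depend. For small $\epsilon$, the largest possible value of $A$ exceeds $N$ times the smallest possible value of $S_1$. Otherwise $|S|-A$ would be nonnegative and bounded with mean $\epsilon N\mu$, which is incompatible with $\zeta>0$.

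Start from the empty state, which has positive stationary probability. Suppose that in each slot the batch is as large as possible, all services are as small as possible, and the batch joins a shortest queue. Each such slot has probability bounded away from zero and adds at least one task. After $t$ slots, some queue holds at least $t/N$ tasks. When that queue last received a batch it was shortest, so all queues then held at least $t/N-A_{\max}$ tasks. Consequently, for any $\xi'>0$ and all large $n$, a state $x\ge\xi'n\mathbf 1$ is reached at some deterministic time with probability at least $e^{-C\xi'n}$.

From there, run $\lceil n/m'\rceil$ slots with the increments $Ae_J-S$ exponentially tilted by $\widehat\theta$. By the law of large numbers, with tilted probability tending to one, every coordinate stays within $\xi'n/2$ of its mean throughout. On this event the path stays in $\cU$ and ends with $X_1\ge n$, and the likelihood ratio is at least $e^{-\theta^*n-C\xi'n}$. By stationarity, $\PP(\bQ_1\ge n)\ge ce^{-\theta^*n-C\xi'n}$ for large $n$. Letting $\xi'\downarrow0$ completes the proof.
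\end{proof}

\section{Conclusion}

For identical exponential servers with Poisson arrivals, the threshold of JBT changes neither the exponential rate nor the polynomial order of the delay tail. In heavy traffic, a well-chosen threshold improves the mean delay of random routing by the full factor $N$, but improves its decay rate only by the factor $(1+\sqrt N)/2$. Among the symmetric policies considered here, more information about the queues below the threshold does not help. A better rate requires changing how tasks are routed when all queues are at or above it.

We have not computed the constant $c_*$, and our uniform bounds do not track the dependence on $N$. Heterogeneous servers also remain open.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
(a) Give each arrival an independent uniform label, and route it by this label when $X\in\cU$. Then $X_j^+$ increases only at arrivals with label $j$. When positive, it decreases at every potential service completion of server $j$. So $X^+$ is dominated pathwise by $N$ independent M/M/1 queues of load $\rho$. The chain is irreducible, so this gives both positive recurrence and (a).

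(b) Setting the mean drift of $X_j^+(X_j^++1)/2$ to zero gives
\[
\E\bX_j^+=\rho\,\E[\bX_j+1;\bX\in\cU].
\]
Hence $\E[\bX_j^+;\bX\notin\cU]=\rho\,\PP(\bX\in\cU)-\epsilon\,\E[\bX_j;\bX\in\cU]\le1$. The total $|\bQ|$ stochastically dominates the resource-pooled queue length, which is geometric with parameter $\rho$. By symmetry,
\[
N\,\E\bX_j^+\ge\E(|\bQ|-Nr)^+\ge\rho^{Nr+1}/\epsilon\ge c/\epsilon,
\]
and the second claim follows.

(c) By level crossing, tasks that raise queue $1$ to length $n\ge1$ arrive at rate $\PP(\bQ_1=n)$. The total rate into that queue is $\rho$. The response time of such a task is a sum of $n$ independent unit exponentials. By symmetry,
\[
\PP(T>t)=\rho^{-1}\sum_{i\ge0}e^{-t}\frac{t^i}{i!}\,\PP(\bQ_1>i),
\]
which is the stated formula.
\end{proof}

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
\begin{proof}
(a) The reflection principle and Fourier inversion give
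\[
q_t(a,b)=\frac2\pi\int_0^\pi e^{-2st(1-\cos x)}\sin((a+1)x)\sin((b+1)x)\,dx .
\]
This shows the symmetry. With $|\sin x|\le x$ and $q_t\le1$, it also gives the upper bound. Since $|\sin x\sin x'-xx'|\le xx'(x^2+x'^2)$ for $x,x'\ge0$, we further have, for $t\ge1$,
\begin{equation}\label{eq:q}
\frac{t^{3/2}q_t(a,b)}{(a+1)(b+1)}=\frac{1}{2\sqrt\pi\,s^{3/2}}+O\Big(\frac{(a+b+2)^2}{t}\Big).
\end{equation}
This gives the limit. The identity $\sum_b(b+1)q_t(a,b)=a+1$ holds because the symmetric walk stopped at $-1$ is a martingale.

(b) The walk with rates $(\rho,1)$ has drift $-\epsilon$ and mean lifetime $(a+1)/\epsilon$. This gives the first two bounds. Since $\rho\le s\le1$, it can be coupled below the symmetric walk, so $w_t(a)\le\sum_bq_t(a,b)$. Splitting this sum at $b+1=\sqrt t$ and using (a) on both parts gives the third bound.

Now let $a<\ell$ and $t\ge C\epsilon^{-2}$ with $C$ large. By Eqs.~\eqref{eq:tilt} and~\eqref{eq:q}, $w_t(a,b)\ge ce^{-v^2t}(a+1)(b+1)t^{-3/2}$ for all $b<\ell$. Summing over these $b$ gives the lower bound. It extends to smaller $t$ because $w_t(a)$ is nonincreasing in $t$.

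(c) The walk $Z$ hits $l$ with probability $\min(1,u^{2l})$, and then spends mean time $1/m$ there. For the second claim, use the Chernoff bound $\PP(Z_t=l)\le\exp(-\theta l+t(m\theta+C\theta^2))$, valid for $|\theta|\le1$. Take a small $\theta>0$ for $t<l/m-\xi l$ and a small $\theta<0$ for $t>l/m+\xi l$, and integrate over $t$.

(d) Subtracting the time spent at $b$ after the first visit to $-1$ gives
\[
m\,\gamma(a,b)=\min(1,u^{2(b-a)})-u^{-2(a+1)}.
\]
This proves the first claim. It also gives $m\sum_a\gamma(a,b)\le b+1+1/(u^2-1)$, which proves the second.
\end{proof}

\section{The mean delay in Corollary~\ref{cor}}\label{app:mean}
\begin{proof}
Let $I_0$ be the stationary number of idle servers, so that $\E I_0=N\epsilon$. Let $D=|\bX^-|$. Setting the mean drift of $|Q|(|Q|+1)/2$ to zero gives
\[
N\epsilon\,\E|\bQ|=N\rho+\E[|\bQ|I_0].
\]
Since $|\bQ|\le Nr+|\bX^+|$, and $I_0>0$ implies $D\ge r$, symmetry gives
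\[
\E[|\bQ|I_0]\le N^2r\epsilon+N^2\sum_{i\ge r}b_i,\qquad\text{where }b_i=\E[\bX_1^+;D=i].
\]
For $i\ge1$, consider the function $X_1^+\ind{|X^-|>i}$. It can increase only through a departure from another queue when $|X^-|=i$. It drops to zero at every arrival when $|X^-|=i+1$. Its mean drift is zero, so $N\rho\,b_{i+1}\le(N-1)b_i$. By Lemma~\ref{lem:basic}(b), $\sum_{i\ge1}b_i\le1$, and hence
\[
\sum_{i\ge r}b_i\le\Big(\frac{N-1}{N\rho}\Big)^{r-1}.
\]
For $\log(1/\epsilon)\le r=o(1/\epsilon)$, we conclude that $\E[|\bQ|I_0]\to0$ and $\epsilon\,\E|\bQ|\to1$. Little's law gives $\E[T]\sim1/(N\epsilon)$.
\end{proof}

\end{document}
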